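\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\begin{document}

\title{Information Accuracy in Directed Gossip Networks: Near-Optimality of the Fully Connected Topology Under Sending-Rate Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately $n$ gossiping nodes can track a continuous-time Markov chain. Tekez, Bastopcu and Gezici computed this accuracy for the fully connected (FC) network. We characterize it for every directed network in which the source reaches all nodes and contacts are Poisson and independent of the source. We then bound its maximum when the source pushes at total rate $\lambda_s$ and each node gossips at total rate $\lambda$, with these rates divided arbitrarily among the recipients. For reversible sources, which include all binary sources, and fixed rates, no network exceeds the FC accuracy above chance by more than a factor $1+O(1/n)$. The constant is explicit, and the proof rests on an entropy inequality for the order in which nodes are informed. The order $1/n$ cannot be improved in general: for some rates, networks with nonuniform pushes do beat the FC network by this much. For uniform pushes and a reversible source with spectral gap at least $3\lambda+\lambda_s/2$, the FC network is exactly optimal, and we find all maximizers. Finally, for any irreducible finite-state source, no network and no choice of messages or acceptance rules outperforms the FC network with timestamps, maximum a posteriori estimates, and rates increased by a factor $1+O(n^{-1/2})$ that depends only on $n$.
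\end{abstract}

\begin{IEEEkeywords}
information accuracy, gossip networks, Markov sources, rate allocation, binary freshness
\end{IEEEkeywords}

\section{Introduction}

Devices that monitor a changing environment often learn its state from their peers. Age metrics describe how long ago the information at such a device was generated. For many tasks, the more relevant question is whether that information is still correct \cite{aoii}. The two notions differ for a Markov source, because the source can return to a state recorded in an old packet.

Yates \cite{yates} analyzed version age in Poisson gossip networks through a recursion over subsets of nodes; see \cite{survey} for the literature that followed. Bastopcu, Buyukates and Ulukus \cite{bbu} obtained the corresponding recursion for binary freshness, and Maranzatto and Michelen \cite{mm} identified the age of a node with a first-passage time. The work closest to ours is that of Tekez, Bastopcu and Gezici \cite{tbg}. Their main result \cite[Thm.~1]{tbg} gives the average accuracy of the fully connected (FC) network under a binary continuous-time Markov chain (CTMC), in terms of a matrix recursion. They also treat $M$-state sources on that network, and they list other topologies, rate allocation and other acceptance rules as open directions. Their later paper \cite{tbg2} concerns strategic transmission.

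The problem is also related to extremal questions about spreading processes. The FC network is the usual benchmark for the order of the version age \cite{smu}. Mean-field equations give upper bounds on the spread of a Markovian epidemic over any directed network \cite{sk}. For networks with uniform external rates and equal total \emph{incoming} rates, Fibich and Levin \cite[Thm.~3]{fl} bounded the spread by that of the infinite complete network, and conjectured that the complete network is the fastest one of each finite size \cite[Conj.~1]{fl}. Gossip models instead constrain the \emph{outgoing} rates. Moreover, their per-node push rate is of order $1/n$, so the random early phase of the spread matters, and the mean-field bound can be off by a constant factor (Remark~\ref{rem:mf}).

We therefore consider all directed networks with total push rate $\lambda_s$ and per-node gossip rate $\lambda$. Our results are as follows.
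$(i)$ We extend \cite[Thm.~1]{tbg} to every such network and every number of source states (Theorem~\ref{thm:char}). This step follows readily from \cite{mm}.
$(ii)$ For reversible sources, we prove that the FC accuracy above chance is optimal up to an explicit factor, which is $1+O(1/n)$ for fixed rates (Theorem~\ref{thm:main}). This is our main result.
$(iii)$ For uniform pushes and reversible sources with spectral gap at least $3\lambda+\lambda_s/2$, we prove exact optimality and identify all maximizers (Theorem~\ref{thm:exact}).
$(iv)$ For general sources and arbitrary protocols on the same Poisson contacts, we show that a rate increase by a factor $1+O(n^{-1/2})$ lets the FC network with maximum a posteriori (MAP) estimates match every competitor (Theorem~\ref{thm:general}).
$(v)$ For reversible sources, we determine the large-$n$ behavior of the optimal accuracy, including the constants (Corollary~\ref{cor:scaling}), and we exhibit two regimes in which the error term in $(ii)$ is tight (Theorem~\ref{thm:tight}).
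We do not settle the conjecture in \cite{fl}.

\section{System Model and Problem Formulation}

The source $Q(t)\in\{1,\dots,M\}$, $M\ge2$, is a stationary irreducible CTMC with generator $\mathbf Q$, transition matrices $\mathbf P(t)=e^{t\mathbf Q}$ and stationary distribution $\boldsymbol\pi$. Each of its transitions creates a new version. The nodes are $\N=\{1,\dots,n\}$ with $n\ge3$.

The source pushes its current state and version to node $j$ at rate $\mu_j\ge0$. Node $i$ sends its stored packet to node $j$ at rate $\lambda_{ij}\ge0$, where $\lambda_{ii}=0$. These events, called \emph{contacts}, form Poisson processes that are independent of each other and of the source. A node replaces its packet when it receives a newer version. At time $0$, every node holds the current version.

Given $\lambda_s,\lambda>0$, let $\G$ be the set of networks that satisfy
\begin{equation}\label{eq:budget}
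\sum_{j}\mu_j=\lambda_s,\qquad \sum_j\lambda_{ij}=\lambda\quad\text{for all } i\in\N,
\end{equation}
and in which every node can be reached from the source along links of positive rate. No symmetry is assumed, and incoming rates are unrestricted. The FC network has $\mu_j=\lambda_s/n$ and $\lambda_{ij}=\lambda/(n-1)$ for $i\ne j$. A bar over a quantity denotes its value in the FC network.

We use the metrics of \cite{tbg}. For nonempty $A\subseteq\N$, let $S_A(t)$ be the content of the freshest packet in $A$. The mode-tagged freshness-based accuracy and the average accuracy are
\[
f_A^{(m)}=\lim_{t\to\infty}\Prob\bigl(S_A(t)=Q(t)=m\bigr),\qquad
c^{(m)}=\frac1n\sum_j f_{\{j\}}^{(m)},\qquad c=\sum_m c^{(m)}.
\]
An independent sample from $\boldsymbol\pi$ is correct with probability $c_0=\sum_m\pi_m^2$. We call $c-c_0$ the \emph{accuracy above chance}. Our goal is to determine how large it can be on $\G$.

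\section{Characterization of Accuracy in Arbitrary Networks}

Define a set $I(t)$ of \emph{informed} nodes as follows. Initially $I(0)=\emptyset$, and a node joins when it is contacted by the source or by a member. Then $I(t)$ is a Markov chain that moves from $A$ to $A\cup\{j\}$, for $j\notin A$, at rate
\[
r_j(A)=\mu_j+\sum_{i\in A}\lambda_{ij}.
\]
Let $T_A$ be the first time at which $I(t)$ meets $A$. Let $T=T_{\{J\}}$, where $J$ is an independent uniformly chosen node, and put
\[
\Phi(\theta)=\E[e^{-\theta T}],\qquad \theta>0.
\]
This is also the average binary freshness of \cite{bbu} for a source that is renewed at rate $\theta$.

\begin{theorem}\label{thm:char}
For every network in $\G$, we have $f_A^{(m)}=\pi_m[\mathbf H_A]_{mm}$, where $\mathbf H_A=\E[\mathbf P(T_A)]$. With $\mu(A)=\sum_{j\in A}\mu_j$ and $\lambda_i(A)=\sum_{j\in A}\lambda_{ij}$, these matrices are determined by
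\begin{equation}\label{eq:rec}
\Bigl[\Bigl(\mu(A)+\sum_{i\notin A}\lambda_i(A)\Bigr)\mathbf I-\mathbf Q\Bigr]\mathbf H_A
=\mu(A)\mathbf I+\sum_{i\notin A}\lambda_i(A)\mathbf H_{A\cup\{i\}}.
\end{equation}
If the source is reversible and $0=\theta_1<\theta_2\le\dots\le\theta_M$ are the eigenvalues of $-\mathbf Q$, then
\begin{equation}\label{eq:spec}
c-c_0=\sum_{r=2}^M d_r\,\Phi(\theta_r),
\end{equation}
where the coefficients $d_r>0$ depend only on the source. For $M=2$, we have $c^{(m)}=\pi_m^2+\pi_1\pi_2\Phi(q_{12}+q_{21})$.
\end{theorem}

\begin{proof}
Let $\tau_A(t)$ be the time of the latest push from which a time-ordered chain of contacts reaches $A$ by time $t$, with $\tau_A(t)=0$ if there is none. Version numbers are nondecreasing in time, so induction over the contacts gives $S_A(t)=Q(\tau_A(t))$. For $x<t$, the event $t-\tau_A(t)\le x$ says that such a chain lies in $[t-x,t]$. Its probability is $\Prob(T_A\le x)$. Thus $t-\tau_A(t)$ has the law of $\min\{T_A,t\}$, as shown for single nodes in \cite[Thm.~2]{mm}. Since $\tau_A(t)$ is independent of the source,
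\[
\Prob\bigl(S_A(t)=Q(t)=m\bigr)=\pi_m\E\bigl[P_{mm}(\min\{T_A,t\})\bigr]\longrightarrow\pi_m[\mathbf H_A]_{mm}.
\]

Looking backward in time, the first contact that enters $A$ from outside occurs after an exponential time with rate $\alpha=\mu(A)+\sum_{i\notin A}\lambda_i(A)>0$. The remaining age is $0$ if this contact is a push, and is an independent copy of $T_{A\cup\{i\}}$ if it comes from node $i$. The mean of $\mathbf P$ at this exponential time is $\alpha(\alpha\mathbf I-\mathbf Q)^{-1}$. This gives \eqref{eq:rec}, which is the matrix form of \cite[Thm.~1]{bbu}.

For a reversible source, the matrix with entries $\sqrt{\pi_m/\pi_{m'}}\,q_{mm'}$ is symmetric. Let $v_1,\dots,v_M$ be its orthonormal eigenvectors, with $v_1(m)=\sqrt{\pi_m}$. Then $P_{mm}(t)=\sum_r v_r(m)^2e^{-\theta_rt}$, and \eqref{eq:spec} holds with $d_r=\sum_m\pi_mv_r(m)^2$. A binary source is reversible, with $\theta_2=q_{12}+q_{21}$ and $v_2(m)^2=1-\pi_m$.
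\end{proof}

To compare networks, we divide the contacts made by the source and by a $k$-node set $A$ into \emph{useful} and \emph{wasted} ones. Their rates are
\[
u(A)=\sum_{j\notin A}r_j(A),\qquad h(A)=\sum_{j\in A}r_j(A).
\]
By \eqref{eq:budget},
\begin{equation}\label{eq:sum}
u(A)+h(A)=L_k\triangleq\lambda_s+k\lambda .
\end{equation}
In the FC network these rates are
\[
\bar u_k=(n-k)a_k,\qquad \bar h_k=k\,a_{k-1},\qquad\text{where } a_k=\frac{\lambda_s}{n}+\frac{k\lambda}{n-1}.
\]
A uniformly chosen $k$-set omits $j$ with probability $(n-k)/n$. It contains $i$ and omits $j\neq i$ with probability $k(n-k)/(n(n-1))$. Hence every network in $\G$ satisfies
\begin{equation}\label{eq:avg}
\sum_{|A|=k}u(A)=\binom nk\bar u_k .
\end{equation}

Let $I_0\subset I_1\subset\dots\subset I_n$ be the successive values of $I(t)$, and write $u_k=u(I_k)$ and $h_k=h(I_k)$. We have $u_0=\bar u_0=\lambda_s$. Almost surely, $u_k>0$ for $k<n$ and $h_k>0$ for $k\ge1$. Given the sets $I_k$, the holding times are independent and exponential with rates $u_k$. The times $T_{\{j\}}$ are the $n$ jump times in some order, so
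\begin{equation}\label{eq:R}
\Phi(\theta)=\frac1n\sum_{k=1}^n\E[R_k],\qquad R_k=\prod_{l=0}^{k-1}\frac{u_l}{u_l+\theta}.
\end{equation}
Setting $u_l=\bar u_l$ gives a closed form for the accuracy in \cite[Thm.~1]{tbg}.

\begin{remark}\label{rem:bal}
Call a network in $\G$ \emph{balanced} if $\mu_j=\lambda_s/n$ for all $j$ and $\lambda_{ij}+\lambda_{ji}=2\lambda/(n-1)$ for all $i\ne j$. Then $h(A)=\bar h_{|A|}$ and $u(A)=\bar u_{|A|}$ for every $A$. Therefore $T$ has the law of $\bar T$, and $c=\bar c$ for every source. For odd $n$, regular tournaments with equal link rates and uniform pushes are balanced, although they use only half of the directed links.
\end{remark}

\section{The Reversible Information Source}

By \eqref{eq:spec}, it suffices to compare $\Phi=\Phi(\theta)$ with $\bar\Phi=\bar\Phi(\theta)$ for a fixed $\theta>0$. Identity \eqref{eq:avg} does not do this by itself, because $I_k$ need not be uniformly distributed. A network could steer it toward sets with a large useful rate. We first express $\bar\Phi-\Phi$ through the wasted rates and then limit the effect of such steering.

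\subsection{The Gap to the Fully Connected Network}

Put $W_k=\sum_{m=k+1}^n\bar R_m/\bar R_k$. Define $\varphi_k=W_k/(n-k)$ for $k<n$ and $\varphi_n=0$. Then $\varphi_0=\bar\Phi$, and for $0\le k<n$,
\begin{equation}\label{eq:W}
(\bar u_k+\theta)W_k=\bar u_k(1+W_{k+1}),\qquad
(\bar u_k+\theta)\varphi_k=a_k(1-\varphi_{k+1})+\bar u_k\varphi_{k+1}.
\end{equation}
For $1\le k<n$, define
\[
Z_k=\frac{h_k}{u_k+\theta}\cdot\frac{\bar u_k+\theta}{\bar h_k},\qquad
\eta_k=\frac{k\lambda}{L_k+\theta}\cdot\frac{a_{k-1}}{a_k}\in(0,1).
\]
The random variable $Z_k$ measures the waste at step $k$ relative to the FC network.

\begin{lemma}\label{lem:gap}
For every network in $\G$,
\begin{equation}\label{eq:gap}
\bar\Phi-\Phi=\frac{\theta}{n\lambda}\sum_{k=1}^{n-1}\eta_k\varphi_k\,\E\bigl[R_k(Z_k-1)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Since $R_0=1$, $W_0=n\bar\Phi$ and $W_n=0$, telescoping and \eqref{eq:W} give
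\[
n\bar\Phi-\sum_{k=1}^nR_k=\sum_{k=0}^{n-1}\bigl[R_kW_k-R_{k+1}(1+W_{k+1})\bigr]
=\sum_{k=0}^{n-1}R_kW_k\frac{\theta(\bar u_k-u_k)}{\bar u_k(u_k+\theta)}.
\]
The term $k=0$ vanishes. By \eqref{eq:sum}, $h_k=\bar h_k+\bar u_k-u_k$, so
\begin{equation}\label{eq:Z}
Z_k-1=\frac{L_k+\theta}{\bar h_k}\cdot\frac{\bar u_k-u_k}{u_k+\theta}.
\end{equation}
Now use $W_k\bar h_k/(\bar u_k(L_k+\theta))=\eta_k\varphi_k/\lambda$ and take expectations.
\end{proof}

\subsection{An Entropy Inequality for Wasted Contacts}

We compare the order in which nodes join $I(t)$ with the order produced by deleting nodes from a uniformly chosen set, each with probability proportional to the rate wasted on it. Comparing a forward path law with a reversed one is a familiar device in the study of entropy production \cite{crooks}. Here it gives an inequality that holds without any symmetry of the network.

\begin{lemma}\label{lem:ent}
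Let $\omega_1,\dots,\omega_{n-1}\ge0$ and $\omega_n=0$ satisfy
\begin{equation}\label{eq:adm}
L_k\,\omega_{k+1}\le(L_k+\theta)\,\omega_k
\end{equation}
for $1\le k<n$. Then every network in $\G$ satisfies $\sum_{k=1}^{n-1}\omega_k\E[R_k\ln Z_k]\ge0$.
\end{lemma}

\begin{proof}
For a $k$-set $A$, let $D_k(A)=(u(A)+\theta)\omega_k-u(A)\omega_{k+1}$. This is an affine function of $u(A)\in[0,L_k]$ that is nonnegative at both endpoints. Hence $D_k(A)\ge0$ and
\[
\varepsilon_k\triangleq\omega_kR_k-\omega_{k+1}R_{k+1}=\frac{R_kD_k(I_k)}{u_k+\theta}\ge0.
\]
Let $\Lambda_k=\prod_{l=1}^kZ_l^{-1}$. We claim that
\begin{equation}\label{eq:claim}
\E[\varepsilon_k\Lambda_k]\le\omega_k\bar R_k-\omega_{k+1}\bar R_{k+1},\qquad 1\le k<n.
\end{equation}

Consider a trajectory $\emptyset=A_0\subset\dots\subset A_k$ of positive probability, with $A_l=A_{l-1}\cup\{j_l\}$. Since $\lambda_{jj}=0$, we have $r_{j_l}(A_{l-1})=r_{j_l}(A_l)$. The probability of the trajectory is therefore $\prod_{l=1}^k r_{j_l}(A_l)/u(A_{l-1})$. Multiplying by $\varepsilon_k\Lambda_k$ and using $u_0=\bar u_0$, we find that its contribution to the expectation is
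\begin{equation}\label{eq:path}
D_k(A_k)\cdot\frac{\prod_{l=1}^k\bar h_l}{\prod_{l=0}^k(\bar u_l+\theta)}\cdot\prod_{l=1}^k\frac{r_{j_l}(A_l)}{h(A_l)}.
\end{equation}
Whenever $h(A)>0$, we have $\sum_{j\in A}r_j(A)/h(A)=1$. By induction on $k$, the last product in \eqref{eq:path} thus sums to at most $1$ over the trajectories that end in any given set. Also,
\[
\binom nk\prod_{l=1}^k\bar h_l=\frac{n!}{(n-k)!}\prod_{l=0}^{k-1}a_l=\prod_{l=0}^{k-1}\bar u_l .
\]
Together with $D_k\ge0$ and \eqref{eq:avg}, these facts give
\[
\E[\varepsilon_k\Lambda_k]\le\frac{\bar R_k}{\bar u_k+\theta}\binom nk^{-1}\sum_{|A|=k}D_k(A)
=\frac{\bar R_k}{\bar u_k+\theta}\bigl[(\bar u_k+\theta)\omega_k-\bar u_k\omega_{k+1}\bigr],
\]
which is \eqref{eq:claim}.

Summing \eqref{eq:claim} over $k$ gives $\sum_k\E[\varepsilon_k\Lambda_k]\le\omega_1\bar R_1=\omega_1R_1=\sum_k\E[\varepsilon_k]$. Since $\sum_{k\ge l}\varepsilon_k=\omega_lR_l$ and $-\ln x\ge1-x$, we conclude that
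\[
\sum_{l=1}^{n-1}\omega_l\E[R_l\ln Z_l]=\sum_{k=1}^{n-1}\E[-\varepsilon_k\ln\Lambda_k]\ge\sum_{k=1}^{n-1}\E[\varepsilon_k(1-\Lambda_k)]\ge0.\qedhere
\]
\end{proof}

The next lemma allows us to take $\omega_k=\varphi_k$. These weights differ from those in \eqref{eq:gap} only by the factors $\eta_k$.

\begin{lemma}\label{lem:phi}
For $0\le k<n$, we have $L_k\varphi_{k+1}\le(L_k+\theta)\varphi_k$. Consequently, $\varphi_kR_k\le\bar\Phi$ almost surely in every network in $\G$.
\end{lemma}

\begin{proof}
Let $a=a_{n-1}=\lambda_s/n+\lambda$ and $\hat\varphi=a/(a+\theta)$. If $\varphi_{k+1}\le\hat\varphi$, then \eqref{eq:W} and $a_k\le\min\{a,\bar u_k\}$ give
\[
(\bar u_k+\theta)\varphi_k\le a(1-\hat\varphi)+\bar u_k\hat\varphi=(\bar u_k+\theta)\hat\varphi.
\]
Starting from $\varphi_n=0$, we obtain $\varphi_k\le\hat\varphi$, that is, $\theta\varphi_k\le a(1-\varphi_k)$, for all $k$. By \eqref{eq:W} and \eqref{eq:sum},
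\begin{align*}
(\bar u_k+\theta)\bigl[(L_k+\theta)\varphi_k-L_k\varphi_{k+1}\bigr]
&=(L_k+\theta)a_k(1-\varphi_{k+1})-\theta\bar h_k\varphi_{k+1}\\
&\ge(L_ka_k-a\bar h_k)(1-\varphi_{k+1}).
\end{align*}
This is nonnegative because $\bar h_k\le ka_k$ and $ka\le L_k$. Finally, $R_{k+1}/R_k\le L_k/(L_k+\theta)$, so $\varphi_kR_k$ is nonincreasing in $k$. Its initial value is $\bar\Phi$.
\end{proof}

\subsection{Near-Optimality of the Fully Connected Network}

\begin{theorem}\label{thm:main}
Let
\[
B(\theta)=2+\frac{2(\lambda_s+\theta)}{\lambda}+\ln\Bigl(1+\frac{2\lambda}{\lambda_s}\Bigr).
\]
For every network in $\G$ and every $\theta>0$,
\begin{equation}\label{eq:main}
\Phi(\theta)\le\Bigl(1+\frac{\theta B(\theta)}{n\lambda}\Bigr)\bar\Phi(\theta).
\end{equation}
Consequently, for every reversible source,
\begin{equation}\label{eq:mainc}
c-c_0\le\Bigl(1+\frac{\theta_MB(\theta_M)}{n\lambda}\Bigr)(\bar c-c_0).
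\end{equation}
\end{theorem}

\begin{proof}
Let $\psi(x)=x-1-\ln x\ge0$. The inequality $\psi(\eta_kZ_k)\ge0$ is equivalent to
\[
\eta_k(Z_k-1)\ge\ln Z_k-\psi(\eta_k).
\]
Insert this into \eqref{eq:gap}. By Lemmas~\ref{lem:ent} and~\ref{lem:phi}, the logarithmic terms have a nonnegative sum, and $\varphi_kR_k\le\bar\Phi$. Hence
\[
\Phi-\bar\Phi\le\frac{\theta\bar\Phi}{n\lambda}\sum_{k=1}^{n-1}\psi(\eta_k).
\]

It remains to bound the sum by $B(\theta)$. Put $s=(\lambda_s+\theta)/\lambda$ and $\nu'=(n-1)\lambda_s/(n\lambda)\ge\lambda_s/(2\lambda)$. Then $\eta_k=x_ky_k$, where $x_k=k/(k+s)$ and $y_k=1-1/(k+\nu')$, and
\[
\psi(\eta_k)=\psi(x_k)+\psi(y_k)+(1-x_k)(1-y_k).
\]
Since $\psi$ decreases on $(0,1]$,
\[
\sum_{k\ge1}\psi(x_k)\le\int_0^\infty\psi\Bigl(\frac{x}{x+s}\Bigr)dx=\Bigl[x\ln\Bigl(1+\frac sx\Bigr)\Bigr]_0^\infty=s.
\]
As $y_k\ge(k-1)/k$, the same estimate with $s=1$ gives $\sum_{k\ge2}\psi(y_k)\le1$. Next, $\psi(y_1)\le\ln(1+1/\nu')\le\ln(1+2\lambda/\lambda_s)$. Finally,
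\[
\sum_{k\ge1}(1-x_k)(1-y_k)\le1+\sum_{k\ge2}\frac{s}{k^2}\le1+s.
\]
These four bounds add up to $B(\theta)$, which proves \eqref{eq:main}. Inequality \eqref{eq:mainc} follows from \eqref{eq:spec}, because $\theta B(\theta)$ is increasing.
\end{proof}

Intuitively, a network can waste fewer contacts than the FC network at a late step only after wasting more at earlier steps. The bound holds at every finite size. For example, take the binary source simulated in \cite{tbg}, which has $q_{12}+q_{21}=1$, and let $\lambda_s=\lambda=1$ and $n=1000$. Then no choice of topology and rate allocation raises the accuracy above chance by more than $0.71\%$ of its FC value.

Since $\E[T]$ is the average age of information, the theorem also bounds that metric up to an additive term.

\begin{corollary}
Every network in $\G$ satisfies $\E[T]\ge\E[\bar T]-B(0)/(n\lambda)$.
\end{corollary}

\begin{proof}
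Substitute $\Phi(\theta)=1-\theta\E[T]+o(\theta)$ and the same expansion of $\bar\Phi$ into \eqref{eq:main}, and let $\theta\to0$.
\end{proof}

\subsection{The Special Case of Uniform Pushes and Fast Sources}

The error term disappears when the weights $\eta_k\varphi_k$ can themselves be used in Lemma~\ref{lem:ent}.

\begin{theorem}\label{thm:exact}
Suppose that the source is reversible and $\theta_2\ge3\lambda+\lambda_s/2$. Then every network in $\G$ with $\mu_j=\lambda_s/n$ for all $j$ satisfies $c\le\bar c$. Equality holds if and only if the network is balanced.
\end{theorem}

\begin{proof}
By \eqref{eq:spec}, it suffices to prove the same statement for $\Phi(\theta)$ with $\theta\ge3\lambda+\lambda_s/2$. Uniform pushes give $h_1=\bar h_1$, so $Z_1=1$. Set $\omega_1=\omega_2$, $\omega_n=0$ and
\[
\omega_k=\eta_k\varphi_k=\frac{\lambda\bar h_k}{L_k+\theta}\cdot\frac{W_k}{\bar u_k},\qquad 2\le k<n.
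\]
Condition \eqref{eq:adm} is immediate for $k=1$ and $k=n-1$. We verify it for $2\le k\le n-2$.

By \eqref{eq:W}, $\theta W_k/\bar u_k=(k+1+W_{k+1})-(k+W_k)$. The number $k+W_k$ is the mean size of the informed set in the FC network at an independent exponential time of rate $\theta$, when $k$ nodes are informed initially. For fixed contacts, this set is the union of the sets reached from the source and from each initial node. Its size is therefore a submodular function of the initial set. By symmetry, $k+W_k$ is concave in $k$, so $W_k/\bar u_k$ is nonincreasing.

It thus suffices to show that $L_k\bar h_{k+1}/\bar h_k\le L_{k+1}+\theta$. With $\nu'$ as above, we have $L_k\le2\lambda(k-1+\nu')$ for $k\ge2$. Hence
\[
L_k\Bigl(\frac{\bar h_{k+1}}{\bar h_k}-1\Bigr)=\frac{L_k}{k}+\Bigl(1+\frac1k\Bigr)\frac{L_k}{k-1+\nu'}\le\lambda+\frac{\lambda_s}{2}+3\lambda\le\lambda+\theta,
\]
as required. Lemmas~\ref{lem:gap} and~\ref{lem:ent} now give
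\[
\bar\Phi-\Phi\ge\frac{\theta}{n\lambda}\sum_{k=2}^{n-1}\omega_k\E[R_k\psi(Z_k)]\ge0.
\]
Equality forces $Z_2=1$, and hence $h_2=\bar h_2$ by \eqref{eq:Z}, almost surely. Under uniform pushes, every pair of nodes is a possible value of $I_2$. Thus $\lambda_{ij}+\lambda_{ji}=2\lambda/(n-1)$ for all $i\ne j$. The converse is Remark~\ref{rem:bal}.
\end{proof}

\section{The General Information Source and Arbitrary Protocols}

For a nonreversible source, $P_{mm}(t)$ can oscillate, so the content of the freshest packet need not be the best guess. We therefore allow an arbitrary \emph{protocol}. The contacts remain as before, but each message may be any function of what its sender knows. The source knows its whole past, each node may form any estimate of $Q(t)$ from what it has received, and randomization is allowed. Let $c^\star$ be the supremum, over protocols, of the limit superior of the expected fraction of correct estimates. We write $\bar c^\star(\lambda_s,\lambda)$ for its value in the FC network.

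\begin{theorem}\label{thm:general}
Let $K=\lceil\sqrt n\,\rceil$ and
\[
\rho=\frac{nK}{(n-K)(K-1)}=1+\frac{2}{\sqrt n}+O\Bigl(\frac1n\Bigr).
\]
Every network in $\G$ satisfies
\begin{equation}\label{eq:dom}
\Prob(T\le t)\le\Prob(\bar T\le\rho t),\qquad t\ge0.
\end{equation}
Consequently, for every irreducible finite-state source,
\begin{equation}\label{eq:star}
c^\star\le\bar c^\star(\rho\lambda_s,\rho\lambda)\le\bar c^\star(\lambda_s,\lambda)+(2+\ln n)\ln\rho .
\end{equation}
In every network, $c^\star$ is attained by keeping the packet with the latest push timestamp and using the MAP estimate of $Q(t)$.
\end{theorem}

\begin{proof}
As is customary for epidemics \cite{br}, we treat the early phase separately from the nearly deterministic phase that follows. Let $\kappa=n/(n-K)$, and let $z$ be the increasing solution of
\[
z'=(1-z/n)(\lambda_s+\lambda z),\qquad z(0)=K.
\]

\emph{Step 1: an upper bound for every network.} Start $I(t)$ from a $K$-set $A$, and let $m(t)=\E|I(t)|$. We show that $m(t)\le z(\kappa t)$. This is a mean-field bound in the spirit of \cite{sk}, and we use the node-removal argument of \cite{kn}.

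For $j\notin A$, let $I^{(j)}(t)\subseteq I(t)$ be the process obtained by deleting all contacts addressed to $j$. It is independent of those contacts and agrees with $I(t)$ until $j$ is informed. By Jensen's inequality,
\begin{align*}
\Prob(j\notin I(t))&=\E\exp\Bigl(-\mu_jt-\sum_i\lambda_{ij}\int_0^t\mathbf 1\{i\in I^{(j)}(x)\}\,dx\Bigr)\\
&\ge\exp\Bigl(-\mu_jt-\sum_i\lambda_{ij}\int_0^t\Prob(i\in I(x))\,dx\Bigr).
\end{align*}
Average over $j\notin A$, apply Jensen's inequality again, and use \eqref{eq:budget}. This gives
\[
m(t)\le n-(n-K)e^{-y(t)},\qquad y(t)=\frac{\lambda_st+\lambda\int_0^tm(x)\,dx}{n-K}.
\]
Hence $(n-K)y'\le\lambda_s+\lambda(n-(n-K)e^{-y})$. By the comparison principle, $y\le\tilde y$, where $\tilde y$ solves the corresponding equation with $\tilde y(0)=0$. Differentiation shows that $n-(n-K)e^{-\tilde y(t)}=z(\kappa t)$, which proves the bound.

\emph{Step 2: a lower bound for the FC network.} With the same initial size, we show that $\bar m(t)\ge z((1-1/K)t)$. Put
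\[
G(x)=\frac{n-x}{\lambda_s+(x-1)\lambda},\qquad\gamma=\frac{\lambda_s+(n-1)\lambda}{n}.
\]
The function $G$ is convex and strictly decreasing on $[1,n]$. Since $\bar u_k\ge(n-k)L_k/n$, for $K\le k<n$ we have
\[
\bar u_k\bigl(G(k)-G(k+1)\bigr)=\frac{\bar u_k\,n\gamma}{L_k(L_k-\lambda)}\ge\gamma G(k).
\]
As $G(n)=0$, the forward equation and Jensen's inequality give $G(\bar m(t))\le\E[G(|\bar I(t)|)]\le G(K)e^{-\gamma t}$. On the other hand,
\[
\frac{d}{dt}\ln G(z(t))=-\gamma\,\frac{\lambda_s+\lambda z}{\lambda_s+\lambda(z-1)}\ge-\frac{\gamma K}{K-1}.
\]
Thus $G(z((1-1/K)t))\ge G(K)e^{-\gamma t}\ge G(\bar m(t))$, and the bound follows.

\emph{Step 3: the early phase.} Let $\xi_0,\xi_1,\dots$ be independent unit exponential variables, independent of the sets $I_k$. Realize the first $K$ jump times of the two networks as $\sigma_k=\sum_{l<k}\xi_l/u_l$ and $\bar\sigma_k=\sum_{l<k}\xi_l/\bar u_l$. For $l<K$, we have $\bar u_l\ge(1-K/n)L_l\ge u_l/\rho$. Hence $\bar\sigma_k\le\rho\sigma_k$ for $k\le K$. Since $\kappa=(1-1/K)\rho$, it follows that $\kappa(t-\sigma_K)\le(1-1/K)(\rho t-\bar\sigma_K)$. The strong Markov property and Steps 1 and 2 now give
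\begin{align*}
n\Prob(T\le t)&\le\sum_{k=1}^K\Prob(\sigma_k\le t)+\E\bigl[z(\kappa(t-\sigma_K))-K;\ \sigma_K\le t\bigr]\\
&\le\sum_{k=1}^K\Prob(\bar\sigma_k\le\rho t)+\E\bigl[\bar m(\rho t-\bar\sigma_K)-K;\ \bar\sigma_K\le\rho t\bigr]
=n\Prob(\bar T\le\rho t).
\end{align*}
This proves \eqref{eq:dom}.

\emph{Step 4: protocols.} Let $\chi(x)=\sum_m\pi_m\max_{m'}P_{mm'}(x)$. This function is continuous and takes values in $[0,1]$. It is nonincreasing because
\[
\chi(x+x')\le\sum_{m,l}\pi_mP_{ml}(x')\max_{m'}P_{lm'}(x)=\chi(x).
\]
Condition on the contacts and on all randomization. By induction over the contacts, the knowledge of node $j$ at time $t$ is a function of the source trajectory up to $\tau_{\{j\}}(t)$. By the Markov property, its estimate is correct with probability at most $\chi(t-\tau_{\{j\}}(t))$. The rule in the statement attains this value. Hence $c^\star=\E[\chi(T)]$. Multiplying both rates by $\rho$ replaces $\bar T$ by $\bar T/\rho$, so \eqref{eq:dom} gives the first inequality in \eqref{eq:star}.

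For the second, write $\bar T=X+Y$, where $X=\bar\sigma_1$ is exponential and independent of $Y$. Apart from an atom at $0$, $Y$ has a density $p_Y$. An uninformed node is informed at rate at most $a_{n-1}$, so $p_Y(y)\le a_{n-1}\Prob(Y>y)$. Therefore
\[
y\,p_Y(y)\le a_{n-1}\E[Y]=\frac1n\sum_{l=1}^{n-1}\frac{a_{n-1}}{a_l}\le\sum_{l=1}^{n-1}\frac1l\le1+\ln n.
\]
The density $p$ of $\bar T$ then satisfies
\[
t\,p(t)=\E[(t-Y)p_X(t-Y)]+\int_0^ty\,p_Y(y)p_X(t-y)\,dy\le2+\ln n.
\]
Thus $\Prob(t<\bar T\le\rho t)\le(2+\ln n)\ln\rho$ for all $t$. The superlevel sets of $\chi$ are intervals starting at $0$. Integrating over the level gives $\E[\chi(\bar T/\rho)]-\E[\chi(\bar T)]\le(2+\ln n)\ln\rho$.
\end{proof}

The additive error in \eqref{eq:star} is $O(n^{-1/2}\ln n)$ with an absolute constant. It is therefore uniform over all sources, all alphabet sizes and all rates.

\section{Asymptotic Analysis and Tightness}

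Let $\Phi^{\max}(\theta)$ be the supremum of $\Phi(\theta)$ over $\G$, and put $\nu=\lambda_s/\lambda$ and $\vartheta=\theta/\lambda$. The identity $L_l(\bar u_l+\theta)=\bar u_l(L_l+\theta)+\theta\bar h_l$ yields
\begin{equation}\label{eq:Y}
\bar R_k=Y_k\prod_{l=1}^{k-1}\Bigl(1+\frac{\vartheta\eta_l}{n-l}\Bigr)^{-1},\qquad
Y_k=\prod_{l=0}^{k-1}\frac{l+\nu}{l+\nu+\vartheta}.
\end{equation}
In particular, $\bar R_k\le Y_k$ for all $k$, and $\bar R_k\ge Y_ke^{-\vartheta k/(n-k)}$ for $k<n$.

\subsection{The Optimal Accuracy in Large Networks}

\begin{corollary}\label{cor:scaling}
For fixed $\lambda_s,\lambda,\theta>0$, as $n\to\infty$,
\[
\Phi^{\max}(\theta)\sim\bar\Phi(\theta)\sim
\begin{cases}
\Gamma(1-\vartheta)\Gamma(1+\vartheta)\dfrac{\Gamma(\nu+\vartheta)}{\Gamma(\nu)}\,n^{-\vartheta},&\vartheta<1,\\[6pt]
\nu\,n^{-1}\ln n,&\vartheta=1,\\[2pt]
\dfrac{\nu}{\vartheta-1}\,n^{-1},&\vartheta>1.
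\end{cases}
\]
If instead $\lambda=\beta\ln n$, with $\beta,\lambda_s>0$ and a reversible source fixed, then
\[
\sup_{\G}c\longrightarrow c_0+\sum_{r=2}^Md_r\,\frac{\lambda_s}{\lambda_s+\theta_r}\,e^{-\theta_r/\beta}.
\]
\end{corollary}

\begin{proof}
In both regimes, the factor in \eqref{eq:main} tends to $1$, so it suffices to evaluate $n\bar\Phi=\sum_k\bar R_k$. For fixed rates, $Y_k\sim k^{-\vartheta}\Gamma(\nu+\vartheta)/\Gamma(\nu)$. Also $1-\eta_l=O(1/l)$ uniformly in $n$, so \eqref{eq:Y} gives $\bar R_k/Y_k\to(1-x)^\vartheta$ when $k/n\to x<1$.

For $\vartheta<1$, apply dominated convergence and $\int_0^1x^{-\vartheta}(1-x)^\vartheta dx=\Gamma(1-\vartheta)\Gamma(1+\vartheta)$. For $\vartheta=1$, we have $Y_k=\nu/(k+\nu)$. The upper bound follows from $\bar R_k\le Y_k$, and the lower bound follows by summing over $k\le\epsilon n$ and then letting $\epsilon\to0$. For $\vartheta>1$, dominated convergence gives $n\bar\Phi\to\sum_{k\ge1}Y_k$. This sum equals $\nu/(\vartheta-1)$ because $(\vartheta-1)Y_{k+1}=(k+\nu)Y_k-(k+1+\nu)Y_{k+1}$.

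If $\lambda=\beta\ln n$ and $k/n\to x\in(0,1)$, then $\bar R_k/Y_k\to1$ and $Y_k\to e^{-\theta/\beta}\lambda_s/(\lambda_s+\theta)$. Bounded convergence and \eqref{eq:spec} finish the proof.
\end{proof}

The three orders of decay were found in \cite[Thm.~4]{bbu} for the binary freshness of the FC network with $\lambda_s=\lambda$. Corollary~\ref{cor:scaling} supplies the constants and shows that no network in $\G$ improves them.

\begin{remark}\label{rem:mf}
Take $\lambda=1$ and $p=\nu/n$. For networks with uniform pushes and unit incoming gossip rates, \cite[Thm.~3]{fl} bounds $\Prob(T\le t)$ by the solution of $x'=(1-x)(p+x)$ with $x(0)=0$. For $\vartheta<1$, the resulting bound on $\Phi$ is
\[
\int_0^1\Bigl(\frac{p(1-x)}{p+x}\Bigr)^{\vartheta/(1+p)}dx\sim\Gamma(1-\vartheta)\Gamma(1+\vartheta)\,\nu^\vartheta n^{-\vartheta}.
\]
It exceeds the value in Corollary~\ref{cor:scaling} by the factor $\nu^\vartheta\Gamma(\nu)/\Gamma(\nu+\vartheta)>1$, which is unbounded as $\nu\to0$.
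\end{remark}

\subsection{Networks That Outperform the Fully Connected Network}

The error term in Theorem~\ref{thm:main} cannot be removed. The source can push to a small group of nodes, and gossip can then avoid that group. For a binary source with $\theta=q_{12}+q_{21}$, the ratio $\Phi^{\max}/\bar\Phi$ below is exactly $\sup_\G(c-c_0)/(\bar c-c_0)$.

\begin{theorem}\label{thm:tight}
(a) If $\lambda=n\lambda_s$ and $0<\theta\le\lambda/2$, then, with an absolute implied constant,
\[
\frac{\Phi^{\max}(\theta)}{\bar\Phi(\theta)}=1+\frac{\theta}{n\lambda}\bigl(\ln n+O(1)\bigr).
\]
(b) Fix $\theta>2\lambda$. For every sufficiently small fixed $\lambda_s>0$, we have $\Phi^{\max}(\theta)/\bar\Phi(\theta)=1+\Theta(1/n)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Both upper bounds follow from \eqref{eq:main}; in (a), note that $B(\theta)=\ln n+O(1)$. For the lower bounds, rescale time so that $\lambda=1$.

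(a) Let the source push only to node $1$, and let each node $i$ gossip uniformly to $\N\setminus\{1,i\}$. For $1\le k<n$,
\[
u_k=(n-k)\Bigl(\frac1{n-1}+\frac{k-1}{n-2}\Bigr),\qquad
u_k-\bar u_k=(n-k)\Bigl(\frac{k-1}{(n-1)(n-2)}-\frac1{n^2}\Bigr).
\]
It follows that $(u_k-\bar u_k)/u_k\ge(k-2)/(kn)$. We also have $\bar u_1+\theta\ge1$ and $\bar u_k+\theta\le k+1$. Applying $\ln x\ge1-1/x$ to each factor of $R_m/\bar R_m$, we get
\[
\frac{R_m}{\bar R_m}-1\ge\ln\frac{R_m}{\bar R_m}\ge\sum_{k=1}^{m-1}\frac{\theta(u_k-\bar u_k)}{u_k(\bar u_k+\theta)}
\ge\frac\theta n\Bigl(-1+\sum_{k=2}^{m-1}\frac{k-2}{k(k+1)}\Bigr)\ge\frac\theta n\bigl(\ln m-O(1)\bigr).
\]
By \eqref{eq:R}, it remains to check that $\sum_m\bar R_m\ln(n/m)=O(\sum_m\bar R_m)$. Since $\nu\le1$ and $\theta\le1/2$, the ratio $Y_m/Y_1$ lies between two absolute positive multiples of $m^{-\theta}$. By \eqref{eq:Y}, the first sum is at most a constant times $Y_1\int_0^nx^{-\theta}\ln(n/x)\,dx\le4Y_1n^{1-\theta}$. The terms $m\le n/2$ show that the second sum is at least a constant times $Y_1n^{1-\theta}$.

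(b) By \eqref{eq:sum}, $\frac{d}{dt}\E|I(t)|=\nu+\E|I(t)|-\E[h(I(t))]$. Taking Laplace transforms gives
\begin{equation}\label{eq:waste}
(\theta-1)\,n\Phi=\nu-\theta H,\qquad H\triangleq\int_0^\infty e^{-\theta t}\,\E[h(I(t))]\,dt .
\end{equation}
Hence it suffices to construct networks with $\liminf_n n(\bar H-H)>0$.

Let $(N_1(t),N_2(t))$ start at $(0,0)$, where $N_1$ increases by one at rate $\nu$ and $N_2$ increases by one at rate $N=N_1+N_2$. The moment equations give
\[
\E[N_1]=\nu t,\qquad\E[N_2]=\nu(e^t-1-t),\qquad\E[N(N-1)]=\nu(\nu+1)(e^t-1)^2.
\]
Since $\bar u_k\to\nu+k$, the count $|\bar I(t)|$ converges in law to $N(t)$. As $n\bar h_k\ge k(k-1)$, Fatou's lemma gives $\liminf_n n\bar H\ge\int_0^\infty e^{-\theta t}\E[N(N-1)]\,dt$.

Now let $\delta=\sqrt\nu\le1/2$, and split $\N$ into $\N_1$ and $\N_2$ with $|\N_1|=\lceil\delta n\rceil$. Let the source push uniformly to $\N_1$, and let each node $i$ gossip uniformly to $\N_2\setminus\{i\}$. If $A$ has $x$ nodes in $\N_1$ and $y$ nodes in $\N_2$, then
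\[
h(A)\le\frac{\nu x}{|\N_1|}+\frac{y(x+y-1)}{|\N_2|-1}.
\]
The two counts increase at rates at most $\nu$ and $x+y$, so they can be coupled to stay below $(N_1,N_2)$. Therefore
\[
\limsup_n nH\le\int_0^\infty e^{-\theta t}\,\E\Bigl[\frac{\nu N_1}{\delta}+\frac{N_2(N-1)}{1-\delta}\Bigr]dt .
\]
Because $N_2>0$ implies $N_1\ge1$, we have $N_1(N-1)\ge N_2$. Subtracting the two bounds gives
\[
\liminf_n n(\bar H-H)\ge\int_0^\infty e^{-\theta t}\,\E\Bigl[N_2-\frac{\nu N_1}{\delta}-\frac{\delta N(N-1)}{1-\delta}\Bigr]dt
=\frac{\nu}{\theta^2(\theta-1)}-O(\nu^{3/2}).
\]
The integrals converge because $\theta>2$, and the implied constant depends only on $\theta$. The right side is positive for small $\nu$.
\end{proof}

Part (b) shows that the order $1/n$ in Theorem~\ref{thm:main} is attained at fixed rates. In the regime of part (a), where each FC link is about as fast as the source's total push rate, the leading constant of the error term is attained as well.

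\section{Conclusion and Future Work}

We characterized information accuracy in directed Poisson gossip networks and bounded what can be gained from topology and rate allocation under sending-rate budgets. For reversible sources and fixed rates, the relative gain over the FC network in accuracy above chance is $O(1/n)$, and this order is attained for some rates. For general sources and protocols, the gain over the FC network with MAP estimates is no larger than that of a relative rate increase of order $n^{-1/2}$. Two questions remain open. The first is whether the exact optimality in Theorem~\ref{thm:exact} holds without the condition on the spectral gap. The second is whether the factor $\rho$ in Theorem~\ref{thm:general} can be reduced to $1+O(1/n)$. Contact rates that depend on the source state or on the ages of the nodes lie outside our model.

\end{document}
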